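# Cooperative Bandit Optimization in Arbitrarily Large Teams

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of $N$ players wants to maximize the sum of its rewards, while each player observes only a noisy value of its own reward. We ask how well the team can learn when $N$ is far larger than the horizon $T$. Each reward is bounded, Lipschitz, may change obliviously with time, and depends on at most $k$ known coordinates of the action profile. Only the sum has to be concave. The players share a random seed and exchange reward values, which reach everyone within $M$ turns. We give an algorithm with regret per player $\tilde O(k^{3/2}(T^{2/3}+\sqrt{MT}))$, with no other dependence on $N$ or on the dimension. For smooth rewards on boxes, the bound is $\tilde O(k^2(T^{3/5}+\sqrt{MT}))$. The corresponding exponents of gradient estimation are $3/4$ and $2/3$. We also prove that the $\sqrt T$ regret of small teams does not survive in large ones. For an absolute constant $k$, with time-varying rewards and noise that is correlated across players, regret $T^{1/2+c}$ per player is unavoidable. The algorithm is not computationally efficient, and the exact exponent remains open.

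## 1 Introduction

Wind turbines, wireless transmitters and routers all affect one another's performance, and each of them measures only its own. Bistritz and Bambos [1] modeled such systems as teams that exchange reward values over a Markov communication graph. They proved that a gradient method converges to an optimal action profile when the sum of the rewards is concave. Their discussion of storage considers a team of ten thousand players, but their guarantee is asymptotic. It does not say whether such a team learns in any reasonable time.

Existing tools offer two answers. One can estimate gradients from random perturbations, which gives regret of order $T^{3/4}$, or $T^{2/3}$ for smooth rewards. Alternatively, one can treat the team as a single learner and obtain regret $\mathrm{poly}(d)\sqrt T$, where $d$ is the total dimension of the actions. The second bound is vacuous until $T$ exceeds a power of the size of the team.

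A team has a resource that a single learner lacks. It observes $N$ rewards per turn, and in a network each of them typically depends on few variables. We show that this is enough to beat the gradient exponents at every team size. We also show that, in general, it is not enough to reach $\sqrt T$.

The difficulty is that a single joint action must serve as an experiment for all $N$ rewards. A perturbation that informs one player can be very costly to another. Our algorithm keeps a distribution over action profiles and plays the mean of a Dirichlet process centered at that distribution. This random average has two useful properties. Concavity of the sum charges the cost of playing it to the learning progress. In addition, an entropy argument shows that all of its $k$-dimensional projections are smooth enough for estimation, whatever the distribution is.

### 1.1 Previous Work

The gradient exponents go back to [2] for Lipschitz functions and [3] for smooth ones. The closest quantitative work on teams is that of Tang, Ren and Li [4], who also assume that only the sum is convex. For fixed smooth functions and noisy feedback they need order $\varepsilon^{-4}$ turns to reach accuracy $\varepsilon$, or $\varepsilon^{-3}$ if the optimum is known to be interior. They also examine known local dependence. When each reward depends on $k$ known coordinates, our bounds give $\varepsilon^{-3}$ without smoothness, and $\varepsilon^{-5/2}$ for smooth rewards on boxes, wherever the optimum lies.

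For a single learner, regret of order $d^{3/2}\sqrt T$ is now known [5]. Rajaraman and Han [6] showed that the bound $\sqrt d\,T^{3/4}$ of [2] is optimal on the ball when $d^2\lesssim T\lesssim d^{10/3}$. Separately observed components are well understood for linear rewards, in semi-bandits [7] and under network interference [8]. Dong et al. [9] minimize sums of low-dimensional convex functions using exact subgradients. We know of no earlier regret bound for our setting that is free of $d$ and beats the gradient exponents.

We borrow several ideas. Bubeck, Lee and Eldan [10] introduced exploration by a random point $X$ that has the same law as $(1-\lambda)X+\lambda Y$, for a fixed $\lambda$. We make $\lambda$ random so that $X$ becomes a Dirichlet mean. Lemma 1 adapts an entropy argument for random walks due to Kaimanovich and Vershik [11]. Mirror descent with a sum of entropies is standard in semi-bandits [7], and our bonus term is in the spirit of Exp3.P [12]. The lower bound shares the theme of hidden curvature with [6], and it uses random Fourier features [13] and sparse sketches [14].

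## 2 Problem Formulation

Player $n\in\{1,\dots,N\}$ has a compact convex action set $\mathcal A_n\subseteq[0,1]^{d_n}$. Let $\mathcal A=\prod_n\mathcal A_n\subseteq[0,1]^d$. The reward functions $u_{m,t}:\mathcal A\to[0,1]$, for $t=1,\dots,T$ and $T\ge2$, are unknown and are chosen before play begins. Fixed rewards, as in [1], are a special case.

**Definition 1.** The game is *$k$-local* if the following hold.

1. For each $m$ there is a known set $\mathcal I_m$ of at most $k$ coordinates such that every $u_{m,t}$ depends only on $x^m\triangleq(x_i)_{i\in\mathcal I_m}$, and is 1-Lipschitz in $x^m$ for the Euclidean norm.
2. The sum $\sum_m u_{m,t}$ is concave for each $t$.

It is *smooth* if, in addition, $\mathcal A=[0,1]^d$ and every $\nabla u_{m,t}$ is 1-Lipschitz.

The individual rewards need not be concave, and one coordinate may affect any number of them.

At turn $t$ the team plays $x(t)$, and player $m$ observes $r_m(t)\in[0,1]$. Given the past and $x(t)$, the mean of $r_m(t)$ is $u_{m,t}(x(t))$. The noise may depend on the action and may be correlated across players. The *regret per player* is

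$$R(T)=\frac1N\max_{x\in\mathcal A}\mathbb E\sum_{t=1}^T\sum_{m=1}^N\big(u_{m,t}(x)-u_{m,t}(x(t))\big).$$

For fixed rewards, concavity shows that the average action profile is optimal to within $R(T)/T$ per player in expectation.

The players flood their reward values over a graph process $G(t)$ that is independent of the actions and the noise.

**Definition 2.** The network has *delay $M$* if, with probability at least $1-1/T$, every reward value reaches every player within $M$ turns.

Reward values are the only messages. However, we give the players more than [1] does. They know all the action sets and the sets $\mathcal I_m$, they share a random seed, and their bandwidth and computation are not limited. In particular, our algorithm does not keep their actions private.

We work with the losses $f_{m,t}=1-u_{m,t}$, the observed losses $o_m(t)=1-r_m(t)$, and the convex sum $F_t=\sum_mf_{m,t}$. Unless stated otherwise, $\tilde O$ hides only absolute constants and powers of $\log T$.

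## 3 The Dirichlet Mean Algorithm

The algorithm has two variants, L for Lipschitz games and S for smooth games.

- In variant L, set $\alpha=\lceil T^{1/3}\rceil$, $K=\sqrt k$ and $\mathcal A'=\mathcal A$.
- In variant S, set $\alpha=\lceil T^{1/5}\rceil$, $K=k$, $h=1/\alpha$ and $\mathcal A'=[h^2,1-h^2]^d$.

Divide $[0,1]^d$ into cells according to the values $\lfloor T^2x_i\rfloor$. Let $\mathcal Y$ contain one point of $\mathcal A'$ from each cell that meets $\mathcal A'$. The *local cell* of $x$ is $[x]_m=(\lfloor T^2x_i\rfloor)_{i\in\mathcal I_m}$. It takes at most $e^H$ values, where $H\triangleq k\ln(T^2+1)$. For a distribution $p$ on $\mathcal Y$, let $p_m$ be the law of $[Y]_m$ when $Y\sim p$.

**Definition 3.** Let $(D_y)_{y\in\mathcal Y}$ have the Dirichlet distribution with parameter $\alpha p$. We denote the law of $\sum_yD_y\,y$ by $\mathcal D(p)$.

Throughout, $Y\sim p$, $Z\sim\mathcal D(p)$ and $V\sim\mathrm{Beta}(1,\alpha)$ are independent, and

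$$X=(1-V)Z+VY.\tag{1}$$

Then $X\sim\mathcal D(p)$ as well (Section 12), and $\mathbb EV=1/(\alpha+1)$.

We would like to know the loss of $X$ conditioned on the local cell of $Y$. Importance weighting can estimate it unless $X$ reveals too much about that cell. When it does, we replace $X$ by $Z$.

**Definition 4.** Fix $m$, and let $C=[Y]_m$ and $\pi(z)=\mathbb P([X]_m=z)$. Define

$$\lambda(c,z)=\frac{\mathbb P([X]_m=z\mid C=c)}{\pi(z)},\qquad E=\{\lambda(C,[X]_m)>2\}.$$

Let $X^\circ=Z$ on $E$ and $X^\circ=X$ otherwise, and define

$$\rho_m(c,z)=\frac{\mathbb P([X^\circ]_m=z\mid C=c)}{\pi(z)}.$$

The error caused by this replacement is covered by a bonus:

$$\beta_m(c)=\begin{cases}\sqrt k\,(\alpha+1)\,\mathbb E[V\mathbb 1_E\mid C=c]&\text{in variant L},\\ k\,(\alpha+1)\,\mathbb E[(hV+V^2)\mathbb 1_E\mid C=c]&\text{in variant S}.\end{cases}$$

The bonus of variant S is smaller because that variant also estimates the linear part of the error. For this it uses a small perturbation. Let $\mu=\mathbb EY$ and $\theta_i=\min\{\mu_i,1-\mu_i\}\ge h^2$. Let the $\xi_i$ be independent, mean-zero, two-valued variables. The value of $\xi_i$ that points from $\mu_i$ toward the nearer end of $[0,1]$ has magnitude $\min\{h,\theta_i\}$, and the other value has magnitude $h$. Thus $\mu+\xi\in\mathcal A$, and $\xi_i$ has variance $\sigma_i^2=h\min\{h,\theta_i\}$. Define

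$$\Delta_{m,i}(c,z)=(\alpha+1)\,\mathbb E[V(Y_i-Z_i)\mathbb 1_E\mid C=c,\ Z=z].$$

**Algorithm 1.** Let $\eta=c_0/(K\sqrt{T(\alpha+M)})$ for a small absolute constant $c_0$. Split the turns into batches of length $M$. Let $p^{(1)}=p^{(2)}$ maximize the sum of the entropies of $p_1,\dots,p_N$. At each turn $t$ of batch $j$, with $p=p^{(j)}$:

1. Draw a fresh $X(t)\sim\mathcal D(p)$, and in variant S a fresh $\xi$, from the shared seed.
2. Play $x(t)=X(t)$ in variant L, or $x(t)=\frac12(X(t)+\mu+\xi)$ in variant S. Each player plays its own coordinates.
3. Flood the reward values. Once they arrive, compute for every $m$

$$\hat\ell_{m,t}(c)=o_m(t)\Big[(\alpha+1)\big(\rho_m(c,[X(t)]_m)-1\big)+\sum_{i\in\mathcal I_m}\frac{\xi_i}{\sigma_i^2}\Delta_{m,i}(c,X(t))\Big]-\beta_m(c),\tag{2}$$

omitting the sum over $i$ in variant L.

Before batch $j+2$, let $L_m^{(j)}$ be the sum of $\hat\ell_{m,t}$ over batch $j$, and set

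$$p^{(j+2)}\in\arg\min_q\sum_{m=1}^N\Big(\eta\langle q_m,L_m^{(j)}\rangle+\mathrm{KL}(q_m\,\|\,p_m^{(j)})\Big).\tag{3}$$

The minimum is over all distributions $q$ on $\mathcal Y$, with a common rule for breaking ties. Missing reward values are replaced by zero. The program (3) is convex, but its size is exponential in $d$.

## 4 Main Results

**Theorem 1.** *In every $k$-local game on a network with delay $M$, variant L of Algorithm 1 achieves*
$$R(T)=\tilde O\big(k^{3/2}(T^{2/3}+\sqrt{MT})\big).$$

**Theorem 2.** *In every smooth $k$-local game on a network with delay $M$, variant S achieves*
$$R(T)=\tilde O\big(k^{2}(T^{3/5}+\sqrt{MT})\big).$$

Three lemmas lead to these bounds. Lemma 1 shows that $E$ has probability $\tilde O(k/\alpha)$ for every $p$ and every $m$. Lemma 2 deduces that (2) has variance of order $\alpha$, and that the bonus costs order $1/\alpha$ per turn, or $1/\alpha^2$ in variant S. Lemma 3 analyzes the update (3). The exponents come from balancing $\sqrt{\alpha T}$ against $T/\alpha$ or $T/\alpha^2$.

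The next result shows that some loss relative to a small team is necessary.

**Theorem 3.** *There are absolute constants $k$ and $c>0$ with the following property. For every large $T$, there are $N$, action sets and coordinate sets $\mathcal I_m$ for which every algorithm has $R(T)\ge T^{1/2+c}$ in some $k$-local game. This holds even for a central planner that sees all the reward values immediately.*

The games in Theorem 3 have time-varying rewards, noise that is action-dependent and correlated across players, and one player with a high-dimensional action set. Theorem 1 allows all three.

### 4.1 The Delay $M$

Suppose, as in [1], that $G(t)$ is an ergodic Markov chain of graphs whose union is connected. As in Lemma 1 of [1], a message can wait for each edge of a path in turn. Hence there is an $M_0$ such that, from any state, a given message reaches a given player within $M_0$ turns with probability at least $1/2$. By a union bound, the network has delay $M=M_0\lceil2\log_2(NT)\rceil$.

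In Theorem 1, a delay of up to $T^{1/3}$ does not change the order of the bound. If each player affects few rewards, the diameter of the network can be eliminated. Let $\mathcal S_m$ consist of player $m$ and the owners of the coordinates in $\mathcal I_m$. Two players *interact* if both belong to some $\mathcal S_m$.

**Corollary 1.** *Consider a $k$-local game in which each player's action affects at most $k$ rewards. Suppose that, from any state of $G(t)$, a message between any two interacting players arrives within $\tau$ turns with probability at least $1/2$. Then the team can achieve $R(T)=\tilde O(k^{3/2}\tau^{1/3}T^{2/3})$, where $\tilde O$ now also hides powers of $\log N$.*

## 5 Conclusions

For local games with a concave sum, the best regret exponent that holds at all team sizes is strictly larger than $1/2$ and at most $2/3$. We have not determined its exact value. Our lower bound does not exclude $\sqrt T$ regret for fixed rewards, for independent noise, or for individually concave rewards. It also remains open whether an efficient algorithm, or one that keeps actions private, can attain our bounds.

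## 6 Lemma 1 - Information in a Dirichlet Mean

**Lemma 1.** *Let $\iota=eH\lceil\ln T\rceil/\alpha$. For every $p$ and $m$:*

1. *The mutual information satisfies $I(C;[X]_m)\le\iota$.*
2. *$\mathbb E[V^a\mathbb 1_E]=\tilde O(k/\alpha^{a+1})$ for $a=0,1,2$.*
3. *$0\le\rho_m\le3$, and $\sum_{c,z}p_m(c)\pi(z)(\rho_m(c,z)-1)^2\le20\iota$.*

*Proof.* By Theorem 4 in Section 12, the pair $(Y,X)$ can be realized as follows. Let $Y_1,Y_2,\dots$ be i.i.d. from $p$, and let $w$ be independent stick-breaking weights. Set $X=\sum_iw_iY_i$ and $Y=Y_S$, where $\mathbb P(S=i\mid w,Y_1,Y_2,\dots)=w_i$. Write $I_w$ for mutual information given the value of $w$. Then

$$I(C;[X]_m)\underset{(a)}{\le}I(C;[X]_m\mid w,S)=\mathbb E\sum_iw_i\,I_w([Y_i]_m;[X]_m)\underset{(b)}{\le}H\,\mathbb E\max_iw_i.\tag{4}$$

Here (a) holds since $C$ is independent of $(w,S)$. For (b), the $Y_i$ are independent given $w$, so the sum of their mutual informations with $[X]_m$ is at most the entropy of $[X]_m$.

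For the integer $q=\lceil\ln T\rceil$, the moments of the Beta distribution give

$$\mathbb E\sum_iw_i^q=\frac{\mathbb EV^q}{1-\mathbb E(1-V)^q}=\frac{(q-1)!}{(\alpha+1)\cdots(\alpha+q-1)}\le q^q\alpha^{1-q}.$$

Since $\alpha\le T$, we obtain $\mathbb E\max_iw_i\le q\alpha^{1/q}/\alpha\le eq/\alpha$. This proves part 1.

Let $\mathbb E_\otimes$ denote expectation under $p_m\otimes\pi$, and let $\phi(\lambda)=\lambda\ln\lambda-\lambda+1\ge0$. Part 1 says that $\mathbb E_\otimes\phi(\lambda)\le\iota$. We have $\phi(\lambda)\ge\lambda/6$ for $\lambda\ge2$, and $\phi(\lambda)\ge(\lambda-1)^2/4$ for $\lambda\le2$. Therefore

$$\mathbb P(E)=\mathbb E_\otimes[\lambda\mathbb 1_{\lambda>2}]\le6\iota,\qquad\mathbb E_\otimes(\lambda\mathbb 1_{\lambda\le2}-1)^2\le4\iota.\tag{5}$$

Part 2 follows from (5) and $\mathbb P(V>3\ln T/\alpha)\le T^{-3}\le\alpha^{-3}$.

Finally, $\rho_m=\lambda\mathbb 1_{\lambda\le2}+\nu$, where $\nu(c,z)=\mathbb P(E,[Z]_m=z\mid C=c)/\pi(z)$. Since $[Z]_m$ has law $\pi$ and is independent of $C$, we have $0\le\nu\le1$. Hence $\rho_m\le3$ and $\mathbb E_\otimes\nu^2\le\mathbb E_\otimes\nu=\mathbb P(E)$. By (5), $\mathbb E_\otimes(\rho_m-1)^2\le8\iota+12\iota$. ∎

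## 7 Lemma 2 - Estimation Bias and Noise

Fix a turn $t$ and condition on the past. Let $\bar\ell_{m,t}(c)=\mathbb E\hat\ell_{m,t}(c)$. Set $a=1$ in variant L and $a=2$ in variant S.

**Lemma 2.** *The mean $\bar\ell_{m,t}$ is determined by $p$ and $f_{m,t}$. For an absolute constant $C_0$:*

1. *For every $y\in\mathcal Y$,*
$$\mathbb EF_t(x(t))-F_t(y)\le a\sum_m\big(\langle p_m,\bar\ell_{m,t}\rangle-\bar\ell_{m,t}([y]_m)\big)+N\cdot\tilde O(kK/\alpha^a).$$
2. *$|\hat\ell_{m,t}|\le C_0K\sqrt T$ and $|\bar\ell_{m,t}|\le C_0K$.*
3. *$\mathbb E\hat\ell_{m,t}(c)^2\le v_m(c)$ for a function $v_m\le C_0^2K^2T$ that is determined by $p$ and satisfies $\langle p_m,v_m\rangle=\tilde O(K^2\alpha)$.*

*Proof.* We drop the index $t$ from the losses. Let $\bar f_m=f_m$ in variant L, and $\bar f_m(z)=\mathbb Ef_m(\frac12(z+\mu+\xi))$ in variant S. In both cases $\bar f_m$ is 1-Lipschitz, $\bar F=\sum_m\bar f_m$ is convex, and $\mathbb E[o_m(t)\mid X(t)]=\bar f_m(X(t))$. Two points in the same local cell give values of $\bar f_m$ that differ by at most $\sqrt k/T^2$. Put $\varepsilon_0=(\alpha+1)\sqrt k/T^2$.

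Define the surrogate loss

$$\ell_m(c)=(\alpha+1)\,\mathbb E[\bar f_m(X)-\bar f_m(Z)\mid C=c].$$

By (1), $|\ell_m|\le\sqrt k$. Since $X$ and $Z$ have the same law, $\langle p_m,\ell_m\rangle=0$. For $y\in\mathcal Y$,

$$\sum_m\ell_m([y]_m)\underset{(a)}{\le}(\alpha+1)\mathbb E\big[\bar F((1-V)Z+Vy)-\bar F(Z)\big]+N\varepsilon_0\underset{(b)}{\le}\bar F(y)-\mathbb E\bar F(Z)+N\varepsilon_0.\tag{6}$$

In (a) we replace $Y$ by $y$ within its local cell. In (b) we use the convexity of $\bar F$, the independence of $V$ and $Z$, and $(\alpha+1)\mathbb EV=1$.

We next show that

$$\ell_m-2\beta_m-\varepsilon_0\le\bar\ell_{m,t}\le\ell_m+\varepsilon_0.\tag{7}$$

By the definition of $\rho_m$, the term of (2) that contains $\rho_m$ has mean within $\varepsilon_0$ of

$$(\alpha+1)\mathbb E[\bar f_m(X^\circ)-\bar f_m(Z)\mid C=c]=\ell_m(c)-b_m(c),$$

where

$$b_m(c)=(\alpha+1)\mathbb E[(\bar f_m(X)-\bar f_m(Z))\mathbb 1_E\mid C=c].$$

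In variant L we have $|b_m|\le\beta_m$, which gives (7).

In variant S, let $g_i(z)=\mathbb E[o_m(t)\xi_i/\sigma_i^2\mid X(t)=z]$ for $i\in\mathcal I_m$. The variable $\xi_i$ has mean zero and takes two values. Hence $g_i(z)$ is the divided difference of $f_m(\frac12(z+\mu+\xi))$ between these two values, averaged over the other coordinates of $\xi$. Smoothness gives $|g_i(z)-\partial_i\bar f_m(z)|\le h$, and therefore

$$\big|\bar f_m(X)-\bar f_m(Z)-V\langle g(Z),Y^m-Z^m\rangle\big|\le k(hV+V^2).$$

Since $X(t)$ has the law of $Z$, the term of (2) that contains $\Delta$ has mean

$$(\alpha+1)\mathbb E[V\langle g(Z),Y^m-Z^m\rangle\mathbb 1_E\mid C=c].$$

This is within $\beta_m(c)$ of $b_m(c)$, which again gives (7).

Combining (6), (7) and $\langle p_m,\ell_m\rangle=0$, we get

$$\mathbb E\bar F(Z)-\bar F(y)\le\sum_m\big(\langle p_m,\bar\ell_{m,t}\rangle-\bar\ell_{m,t}([y]_m)+2\langle p_m,\beta_m\rangle+3\varepsilon_0\big).\tag{8}$$

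By Lemma 1, $\langle p_m,\beta_m\rangle=\tilde O(kK/\alpha^a)$, and $\varepsilon_0$ is of no larger order. Also $\mathbb EF(x(t))=\mathbb E\bar F(Z)$. This proves part 1 in variant L. In variant S,

$$2\bar F(y)\underset{(a)}{\le}F(y)+\mathbb EF(\mu+\xi)\underset{(b)}{\le}F(y)+F(\mu)+Nkh^2\underset{(c)}{\le}F(y)+\mathbb E\bar F(Z)+Nkh^2.$$

Here (a) is convexity, (b) uses smoothness and $\mathbb E\xi=0$, and (c) is Jensen's inequality with $\mathbb Ex(t)=\mu$. Thus $\mathbb EF(x(t))-F(y)$ is at most $Nkh^2$ plus twice the left side of (8). This proves part 1.

For part 2, note that $\beta_m\le3K$, $|\rho_m-1|\le2$, $|\Delta_{m,i}|\le1$ and $|\xi_i|/\sigma_i^2\le\alpha^2$. Each term of (2) is therefore $O(K\alpha^a)=O(K\sqrt T)$. The bound on $\bar\ell_{m,t}$ follows from (7).

For part 3, use $o_m(t)^2\le1$ and the independence of the $\xi_i$. We may take

$$v_m(c)=3(\alpha+1)^2\,\mathbb E\big(\rho_m(c,[Z]_m)-1\big)^2+3\sum_{i\in\mathcal I_m}\frac{\mathbb E\Delta_{m,i}(c,Z)^2}{\sigma_i^2}+3\beta_m(c)^2,$$

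with no middle term in variant L. The bounds above give $v_m=O(K^2T)$. Averaged over $p_m$, the first term is $\tilde O(k\alpha)$ by Lemma 1, and the last is $O(K^2)$. For the middle term,

$$\mathbb E\Delta_{m,i}(C,Z)^2\underset{(a)}{\le}(\alpha+1)^2\,\mathbb E[V^2(Y_i-Z_i)^2\mathbb 1_E]\underset{(b)}{\le}\min\{\tilde O(kh),\,4\theta_i\}.$$

Step (a) is Jensen's inequality. The first bound in (b) is Lemma 1. The second uses $(\alpha+1)^2\mathbb EV^2\le2$ and $\mathbb E(Y_i-Z_i)^2\le\mathbb E|Y_i-Z_i|\le2\theta_i$, which holds because both variables lie in $[0,1]$ and have mean $\mu_i$. Dividing by $\sigma_i^2=h\min\{h,\theta_i\}$ and summing over $i$ gives $\tilde O(k^2\alpha)$. ∎

## 8 Lemma 3 - Mirror Descent on Local Marginals

**Lemma 3.** *Suppose that $M\le T$ and that all reward values arrive within $M$ turns. Let $c_0=1/(2C_0)$. Then, for every $y\in\mathcal Y$,*
$$\mathbb E\sum_{t=1}^T\sum_m\big(\langle p_m,\bar\ell_{m,t}\rangle-\bar\ell_{m,t}([y]_m)\big)\le N\cdot\tilde O\big(kK\sqrt{T(\alpha+M)}\big),$$
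*where $p$ is the distribution used at turn $t$.*

*Proof.* Every marginal $p^{(j)}_m$ is positive on all the local cells of $\mathcal Y$, since $u\ln u$ has slope $-\infty$ at zero. Optimality of $p^{(1)}$ in the direction of the point mass at $y$ gives

$$\sum_m\ln\frac1{p_m^{(1)}([y]_m)}\le\sum_m\mathrm{Entropy}(p_m^{(1)})\le NH.\tag{9}$$

Write $p=p^{(j)}$, $p^+=p^{(j+2)}$ and $L_m=L_m^{(j)}$. Then

$$\sum_m\Big(\eta L_m([y]_m)+\ln\frac{p_m^+([y]_m)}{p_m([y]_m)}\Big)\underset{(a)}{\ge}\sum_m\big(\eta\langle p_m^+,L_m\rangle+\mathrm{KL}(p_m^+\|p_m)\big)\underset{(b)}{\ge}-\sum_m\ln\langle p_m,e^{-\eta L_m}\rangle.$$

Step (a) is optimality in (3), in the same direction. Step (b) applies the Gibbs variational principle to each $m$ separately. Summing over the odd and the even batches and using (9),

$$-\eta\sum_{j,m}L_m^{(j)}([y]_m)\le2NH+\sum_{j,m}\ln\langle p_m^{(j)},e^{-\eta L_m^{(j)}}\rangle.\tag{10}$$

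Condition on the past at the start of a batch of length $b\le M$, and let $\bar L_m$ be the sum of $\bar\ell_{m,t}$ over that batch. By Lemma 2, $\eta|\hat\ell_{m,t}|\le1$. Applying $e^u\le1+u+u^2$, valid for $u\le1$, at each turn gives

$$\mathbb Ee^{-\eta L_m(c)}\le\exp\big(-\eta\bar L_m(c)+\eta^2b\,v_m(c)\big).$$

By Lemma 2 and the choice of $\eta$, both terms in the exponent have magnitude at most $1/2$. Jensen's inequality and the same bound on $e^u$ yield

$$\mathbb E\ln\langle p_m,e^{-\eta L_m}\rangle\le-\eta\langle p_m,\bar L_m\rangle+2\eta^2b\big(\langle p_m,v_m\rangle+MC_0^2K^2\big).$$

Taking expectations in (10) bounds the sum in the lemma by $2NH/\eta+\eta NT\cdot\tilde O(K^2(\alpha+M))$. Substituting $\eta$ completes the proof. ∎

## 9 Proof of Theorems 1 and 2

*Proof.* We may assume that $M\le T$, since $R(T)\le T$. The event that some value is late contributes at most one to $R(T)$. We condition on its complement, which does not affect the seed or the noise. All players then compute the same distributions.

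Move a best fixed profile to its nearest point in $\mathcal A'$, and then to the point $y\in\mathcal Y$ in the same cell. This changes each reward by $O(\sqrt k/\alpha^2)$. Lemmas 2 and 3 give

$$R(T)=\tilde O\Big(kK\Big(\sqrt{T(\alpha+M)}+\frac T{\alpha^a}\Big)\Big).$$

The values of $\alpha$, $K$ and $a$ in the two variants give the two theorems. ∎

## 10 Proof of Corollary 1

*Proof.* Assume that $\tau\le T$, and let $\varepsilon=(\tau/T)^{1/3}$. We apply ball growing [15] to the interaction graph. Grow a ball around a player until the next layer has at most $\varepsilon$ times as many players as the ball. This happens at a radius of at most $r=\ln N/\ln(1+\varepsilon)$. Call the ball a cluster, freeze the actions of the next layer at arbitrary values, remove both sets, and repeat.

At most $\varepsilon N$ players are frozen. They affect at most $k\varepsilon N$ rewards, so freezing adds at most $k\varepsilon T$ to $R(T)$.

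Each reward now depends on at most one cluster, and we assign it to that cluster. The rewards assigned to a cluster have a concave sum, as one sees by fixing the actions of all other clusters. Each of their values needs at most $2r+1$ hops in the interaction graph to reach any member of the cluster. A hop takes more than $\tau j$ turns with probability at most $2^{-j}$. By a union bound, each cluster has delay $M=\tilde O(\tau/\varepsilon)$.

The proof of Theorem 1 uses $N$ only as the number of rewards. Running Algorithm 1 in each cluster therefore gives

$$R(T)=\tilde O\big(k^{3/2}(T^{2/3}+\sqrt{\tau T/\varepsilon})\big)+k\varepsilon T=\tilde O(k^{3/2}\tau^{1/3}T^{2/3}).\qquad∎$$

## 11 Proof of Theorem 3

The notation of this section is local to it. The game has $P$ phases of $L$ turns each. Every phase hides a new bit, which is worth order $1/\sqrt L$ per turn and is too faint to be learned during that phase. One fixed action gets all $P$ bits right. The work is to make this possible with a convex sum of local losses. We do so by making the sum nearly flat along directions that the team is very unlikely to find.

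*Proof.* Let $P$ be large. The parameters $1/\delta$, $L$ and $J$ will be integer powers of $P$, chosen in that order. The exponents written as $O(1)$ in Steps 2 and 3 do not depend on these choices.

Let $\mathcal W$ be the product of $P$ probability simplices, each over the labels $\{\pm1,\dots,\pm J\}$. Denote the coordinate vectors by $e_{l,a}$. Draw independent uniform labels $a_1,\dots,a_P$, and let $w^*=\sum_le_{l,a_l}$.

**Step 1: a convex function for phase $i$.** Write $a_i=sb$ with $s=\pm1$ and $b>0$. For $w\in\mathcal W$ define

$$e=\frac{e_{i,b}-e_{i,-b}}{\sqrt2},\qquad U=w-\sum_{l<i}e_{l,a_l}-\frac{e_{i,b}+e_{i,-b}}2,$$

$$v=\langle U,e\rangle,\qquad U_1=U-ve,\qquad y_l=w_{l,a_l},\qquad U_2=U_1-\sum_{l>i}y_le_{l,a_l}.$$

Note that $\|U\|^2\le2P$.

Put $\kappa=1/(100P)$ and $\varepsilon=10^{-5}P^{-2}$. Choose a smooth $\varphi$ with $\varphi(y)=y^2$ for $y\le\varepsilon$, $\varphi''(y)=0$ for $y\ge2\varepsilon$, $0\le\varphi''\le2$ and $|\varphi'''|=O(1/\varepsilon)$. On $[0,1]$, both $\varphi$ and $\varphi'$ lie in $[0,4\varepsilon]$. The function $B(y)=y^2-\varphi(y)$ vanishes for $y\le\varepsilon$. Define

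$$g(v)=\tfrac12\big(\exp(-(v-1)^2/2)-\exp(-(v+1)^2/2)\big),$$

$$\psi(r)=\frac{1-\exp(-r/2)}r=\frac12\int_0^1\exp(-\lambda r/2)\,d\lambda.$$

Direct calculation gives $|g|\le\frac12$, $|g'|\le1$, $|g''|\le\frac34$ and $g(1/\sqrt2)>0.36$. Now set

$$Q=\|U_1\|^2-\sum_{l>i}B(y_l)=\|U_2\|^2+\sum_{l>i}\varphi(y_l),$$

$$\Lambda=100P+2\|U\|^2+s\,g(v)\psi(\|U_1\|^2),$$

$$\Phi=-s\,g(v)+\frac{v^2}2+Q\Lambda+\kappa\|U\|^2.$$

We claim that, on $\mathcal W$,

$$\nabla^2\Phi\succeq\kappa I,\qquad\Phi(w)\ge-s\,g(v),\qquad\Phi(w^*)\le-0.09.\tag{11}$$

Let primes denote derivatives along a unit vector $h$, and let $h_2$ be the derivative of $U_2$. By the integral formula for $\psi$, the product $g(v)\psi(\|U_1\|^2)$ has magnitude and gradient norm at most $1$, and Hessian norm at most $2$. Hence

$$\Lambda\ge99P,\qquad|\Lambda'|\le7\sqrt P,\qquad\Lambda''\ge1.$$

Also $Q\ge\|U_2\|^2$, $Q''\ge2\|h_2\|^2$ and $|Q'|\le2\|U_2\|\|h_2\|+4\varepsilon\sqrt P$. Therefore

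$$(Q\Lambda)''\ge198P\|h_2\|^2+\|U_2\|^2-28\sqrt P\,\|U_2\|\|h_2\|-56\varepsilon P\ge-\kappa.$$

Since $-sg(v)+v^2/2$ is convex, the first claim follows. The second follows from $Q\Lambda\ge0$. At $w^*$ we have $v=s/\sqrt2$, $U_2=0$ and $\|U\|^2\le P$. Thus

$$\Phi(w^*)\le-0.36+0.25+4\varepsilon P\cdot103P+0.01\le-0.09.$$

**Step 2: one random projection.** Let $\omega$ be a standard Gaussian vector and $z=\langle\omega,U\rangle$. We have $\mathbb Ez^2=\|U\|^2$, $\mathbb Ez^4=3\|U\|^4$ and

$$\mathbb E\cos(\sqrt\lambda z)=\exp(-\lambda\|U\|^2/2),\qquad\mathbb E[\sin\langle\omega,e\rangle\sin z]=g(v)\exp(-\|U_1\|^2/2).$$

Using $\|U_1\|^2=\|U\|^2-v^2$, we obtain

$$\Phi=\mathbb E_\omega\Big[-s\sin\langle\omega,e\rangle\sin z+\Omega_0(v,z)-\sum_{l>i}B(y_l)\,\Omega_1(v,z)\Big],\tag{12}$$

where

$$\Omega_0=\frac{v^2}2+(100P+\kappa)z^2+\frac23z^4-v^2(100P+2z^2),$$

$$\Omega_1=100P+2z^2+\frac s2\,g(v)\int_0^1\exp(\lambda v^2/2)\cos(\sqrt\lambda z)\,d\lambda.$$

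Multiply $\Omega_1$ by a fixed smooth, compactly supported function of $v$ that equals one for $|v|\le1$. This does not change (12). Note that $\Omega_0$ does not involve $s$.

Next, condition each coordinate of $\omega$ to lie in $[-P,P]$. The discarded event has probability at most $4PJ\exp(-P^2/2)$. The integrand and its derivatives in $w$ are bounded by polynomials in $P$ and $\|\omega\|$. So, by Cauchy-Schwarz, the value and the Hessian of (12) change by $o(\kappa)$. Now $|z|\le2P^2$. On arguments of size $O(P^2)$, the functions $\Omega_0$ and $B\Omega_1$ have $C^3$ norm $P^{O(1)}$.

**Step 3: reading a coordinate from a sketch.** The coordinates on which a reward depends must be fixed without knowing the labels. We therefore recover $v$ and the $y_l$ from sketches.

For each of the $2PJ$ coordinates $j$ of $w$, choose a unit vector $\theta_j\in\mathbb R^{k_0}$ such that $|\langle\theta_j,\theta_{j'}\rangle|\le1-1/P$ whenever $j\ne j'$. A maximal such family has $\Omega(P^{(k_0-1)/2})$ members, so a constant $k_0$, chosen after the exponent of $J$, suffices.

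Let $\zeta_j\in\{0,\pm1\}$ be independent and symmetric, and nonzero with probability $\delta$. A *sketch* of $w$ consists of the $k_0+1$ linear statistics

$$A=\sum_j|\zeta_j|w_j,\qquad\Theta=\sum_j\zeta_jw_j\theta_j.$$

The sketch *hits* $j$ if $\zeta_j\ne0$. In that case define

$$\tilde w_j=P\zeta_j\langle\theta_j,\Theta\rangle-(P-1)A=w_j-D(w),\qquad D(w)=\sum_{j'\ne j}c_{j'}w_{j'},$$

where $c_{j'}=(P-1)|\zeta_{j'}|-P\zeta_j\zeta_{j'}\langle\theta_j,\theta_{j'}\rangle\in[0,2P]$. Given $\zeta_j$, these coefficients are independent, with mean $(P-1)\delta$ and variance at most $4P^2\delta$. A unit vector $h$ parallel to $\mathcal W$ has $\sum_jh_j=0$. Hence, for every such $h$ and every $w\in\mathcal W$,

$$\tilde w_j\le w_j,\qquad\mathbb E|D(w)|\le P^2\delta,\qquad\mathbb ED(h)^2\le5P^2\delta.\tag{13}$$

Take three independent sketches, independent of $\omega$. Let $\chi$ indicate that the first hits $(i,b)$ and the second hits $(i,-b)$. On this event they provide $\tilde v=(\tilde w_{i,b}-\tilde w_{i,-b})/\sqrt2$. Let $\chi_l$ indicate that the third hits $(l,a_l)$, in which case it provides $\tilde y_l=\tilde w_{l,a_l}$. Define

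$$\Psi=\frac\chi{\delta^2}\Big(\Omega_0(\tilde v,z)-\sum_{l>i}\frac{\chi_l}\delta B(\tilde y_l)\,\Omega_1(\tilde v,z)\Big),\qquad\tilde\Phi=\mathbb E\big[-s\sin\langle\omega,e\rangle\sin z+\Psi\big].\tag{14}$$

The factors $\chi/\delta^2$ and $\chi_l/\delta$ turn expectations into expectations conditioned on the hits. We compare each such term with the corresponding term of (12).

Let $\dot u$ be the derivative of its arguments $(v,y_l,z)$ along $h$, so that $\mathbb E\|\dot u\|^2\le3$. Let $\mathbf D(w)$ be the vector of errors in these arguments. It is linear in $w$ and independent of $\omega$. The second derivatives of the two terms along $h$ differ by at most

$$P^{O(1)}\big(\|\mathbf D(w)\|\,\|\dot u\|^2+2\|\dot u\|\,\|\mathbf D(h)\|+\|\mathbf D(h)\|^2\big).$$

By (13), this has expectation at most $P^{O(1)}\sqrt\delta$, and the same bound holds for the difference in values. There are at most $P$ terms. Choose $1/\delta$ to be a power of $P$ large enough that the total error is $o(\kappa)$.

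Finally, by compactness, we can replace the law of $\omega$ by a uniform distribution on a finite list of points of the cube, with a further error of $o(\kappa)$ for all labels and phases. By (11), for large $P$,

$$\tilde\Phi\text{ is convex on }\mathcal W,\qquad|\tilde\Phi-\Phi|\le0.01.\tag{15}$$

**Step 4: the team.** Let $\gamma=1/(100\sqrt L)$. Half of the players are indexed by the outcomes of $\omega$, and their loss in phase $i$ is

$$\tfrac12-\gamma s\sin\langle\omega,e\rangle\sin z.$$

The other half are indexed by the outcomes of $\omega$ and the three sketches, and their loss is $\frac12+\gamma\Psi$. Within each half, outcomes are repeated in proportion to their probabilities, which are rational. The average loss is $\frac12+\frac\gamma2\tilde\Phi$, which is convex.

Player 1 chooses $w$, and the other players have no choice to make. The coordinates of its action are all the statistics $\langle\omega,w\rangle$, $A$ and $\Theta$, each rescaled to $[0,1]$. Its action set is therefore an affine image of $\mathcal W$. Each loss depends on at most $k=3k_0+4$ coordinates, and these do not depend on the labels.

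Each loss has Lipschitz constant, and distance from $\frac12$, at most $\gamma\delta^{-3}P^{O(1)}$, where the exponent does not depend on $L$ or $J$. Choose $L=P^q$ with a constant $q\ge3$ large enough to make this at most $\frac12$, and set $J=(PL)^2$. The game is then $k$-local.

The second half of the players observe their losses exactly. A player in the first half observes

$$\tfrac12-\tfrac12S_t\sin\langle\omega,e\rangle\sin z.$$

Here $S_t\in\{\pm1\}$ is common to all these players, is drawn afresh at each turn, and has mean $2\gamma s$. The observations lie in $[0,1]$ and are unbiased.

**Step 5: the regret.** Say that the team *finds a label* if, at some turn of some phase $i$, it plays a $w$ with $y_l>\varepsilon$ for some $l>i$. Until this happens, (13) shows that every term $B(\tilde y_l)$ vanishes. So the play agrees with that of a modified game in which these terms are deleted from (14).

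In the modified game, the actions in phases $1,\dots,i$ are independent of $a_l$ for $l>i$. Each simplex has at most $1/\varepsilon$ coordinates above $\varepsilon$. The probability of ever finding a label is therefore at most $PL\cdot P/(2J\varepsilon)=o(1)$.

Consider phase $i$ of the modified game, and condition on $a_1,\dots,a_{i-1}$ and $b$. The actions depend on $s$ only through the $L$ signs $S_t$ of this phase. The divergence between the two possible laws of one sign is at most $10\gamma^2$. By Pinsker's inequality, the two laws of the sign sequence are at total variation distance at most $\sqrt{5L\gamma^2}<0.03$. Since $|g|\le\frac12$, at each turn of the original game we have

$$\mathbb E[s\,g(v)]\le0.015+o(1)\le0.02.$$

By (11) and (15), the expected regret per player and per turn against $w^*$ is at least

$$\frac\gamma2(0.09-0.02-0.02)=\frac\gamma{40}.$$

Hence some choice of labels gives regret per player at least $PL\gamma/40=P^{1+q/2}/4000$ over $P^{q+1}$ turns.

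Given $T$, take the largest $P$ with $P^{q+1}\le T$, and make the rewards constant in the remaining turns. Any $c<1/(2q+2)$ then works for all large $T$. ∎

## 12 Dirichlet Distributions - Ferguson and Sethuraman

We state the standard facts that were used above.

**Theorem 4** (Ferguson [16], Sethuraman [17]). *Let $p$ be a distribution on a finite set, let $\alpha>0$, and let $D\sim\mathrm{Dir}(\alpha p)$.*

1. *$D$ has the law of $\sum_{i\ge1}w_i\delta_{Y_i}$, where $w_i=V_i\prod_{j<i}(1-V_j)$, and the variables $Y_i\sim p$ and $V_i\sim\mathrm{Beta}(1,\alpha)$ are all independent.*
2. *If $Y$ is drawn from $D$, then $Y\sim p$. Given $Y$, the law of $D$ is $\mathrm{Dir}(\alpha p+\delta_Y)$. This is the law of $(1-V)D'+V\delta_Y$, where $V\sim\mathrm{Beta}(1,\alpha)$ and $D'\sim\mathrm{Dir}(\alpha p)$ are independent.*

Taking means in part 2 shows that $X\sim\mathcal D(p)$ in (1). The two parts together give the representation of $(Y,X)$ used in Lemma 1.
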